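# The treewidth of exact update programs for ground knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakama and Inoue compute extended abduction and knowledge base updates from the answer sets of an update program. Their method needs two operations outside the program: an inconsistency test for skeptical explanations and a filter for minimal ones. For finite ground programs, this paper removes both operations and determines the worst-case cost in treewidth. We construct *exact update programs* whose answer sets correspond one-to-one to the desired explanations. For a disjunctive knowledge base of treewidth $k$, a disjunctive exact update program needs treewidth $\Theta(2^k)$ for view deletion, theory update and consistency restoration, and $2^{\Theta(2^k)}$ for view insertion. For a non-disjunctive knowledge base the bounds are $k\log k\pm O(k)$ and $2^{k\log k\pm O(k)}$. Forbidding disjunction in the update program adds one exponential. The constructions have linear size for fixed $k$, and the treewidth lower bounds are unconditional. We also give lower bounds on size, assuming that the polynomial hierarchy does not collapse, and time bounds for the relevance problem that match under the Exponential Time Hypothesis.

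## 1 Introduction

### 1.1 Update programs

*Extended abduction* explains an observation, or stops it from holding, by adding hypotheses to a logic program and removing others (Inoue and Sakama 1995). Sakama and Inoue (2003) show that view updates, theory updates and consistency restoration are all instances of it. Their main results (Theorems 3.3, 3.4 and 3.6) compute extended abduction through an *update program*, in which update atoms $+a$ and $-a$ record the changes to the hypotheses.

The answer sets of an update program give the credulous explanations. To obtain skeptical explanations, each candidate is tested by checking that a second program is inconsistent. To obtain minimal explanations, the remaining answer sets are compared, and only the *U-minimal* ones are kept. These are the answer sets whose sets of update atoms are inclusion-minimal.

For instance, consider the following variant of one of their examples:

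$$P:\quad p\,;q\leftarrow a,\qquad \leftarrow q,b.\qquad\qquad \mathcal A:\quad a,\ b.$$

For the observation $p$, the update program proposes $\{+a\}$ and $\{+a,+b\}$. The first fails the test, and the second is the minimal skeptical explanation. Neither fact can be read off a single answer set.

### 1.2 Exact update programs

All of the above update problems ask for minimal change, so none is solved by the update program alone. We call a program *exact* if its answer sets give precisely the desired explanations, with no test and no filter. A one-to-one exact program can be handed to a solver to enumerate or count updates, and further constraints then select among the minimal updates.

A finite instance always has an exact program, because its solutions can be listed. The question is how simple such a program can be. We measure it by its size and its *treewidth*, the standard measure of structure in answer set solving.

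Polynomial-size disjunctive programs are known when the knowledge base is non-disjunctive and only one of the two operations is needed (Eiter and Polleres 2006; Gebser et al. 2011). These constructions do not cover view insertion, which needs both operations, or general disjunctive knowledge bases.

### 1.3 The purpose of this paper

Our purpose is to construct exact update programs in all of these cases and to show that their treewidth cannot be substantially improved. Table 1 gives the result for finite ground programs. Each entry is the least treewidth that suffices for all instances of treewidth at most $k$, as $k$ grows.

**Table 1. Worst-case treewidth of exact update programs**

| knowledge base | (anti-)explanations | disjunctive target | non-disjunctive target |
|---|---|---|---|
| non-disjunctive | skeptical, or minimal credulous | $k\log k\pm O(k)$ | $2^{k\log k\pm O(k)}$ |
| non-disjunctive | minimal skeptical | $2^{k\log k\pm O(k)}$ | $2^{2^{k\log k\pm O(k)}}$ |
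| disjunctive | skeptical, or minimal credulous | $\Theta(2^k)$ | $2^{\Theta(2^k)}$ |
| disjunctive | minimal skeptical | $2^{\Theta(2^k)}$ | $2^{2^{\Theta(2^k)}}$ |

The upper bounds are attained by programs with exactly one answer set per solution. Their size is the input size times a polynomial in the treewidth bound. The lower bounds use no complexity assumption. They hold for exact programs of any size, with any auxiliary atoms, and with any number of answer sets per solution.

Section 2 fixes the framework. Section 3 constructs exact update programs, and Section 4 proves the lower bounds. Section 5 transfers both to knowledge base updates. Section 6 treats size and running time. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Extended disjunctive programs

An *extended disjunctive program* (EDP) is a set of rules

$$L_1;\cdots;L_l\leftarrow L_{l+1},\ldots,L_m,\ not\,L_{m+1},\ldots,not\,L_p,$$

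where the $L_i$ are literals. We abbreviate a rule as $\Sigma\leftarrow\Gamma$. A program is an *extended logic program* (ELP), or *non-disjunctive*, if $l\le1$ in every rule. **All programs in this paper are finite and ground.**

The reduct $P^S$ is obtained by deleting each rule that contains $not\,L$ with $L\in S$, and then deleting all remaining expressions $not\,L$. By an *answer set* we mean a set $S$ without complementary literals that is a minimal model of $P^S$ (Gelfond and Lifschitz 1991). A program is *consistent* if it has an answer set. A consistent program never has the contradictory answer set of all literals, so omitting that set does not affect the definitions below.

A *theory* is a finite set of propositional formulas. We identify an assignment with its set of true atoms, and a set of atoms with the corresponding set of facts.

A *tree decomposition* of a set of rules and formulas is a rooted tree with a *bag* $B_t$ at each node $t$, subject to two conditions.

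1. The literals of each rule lie together in some bag. So do the variables of each formula, and each complementary pair of literals occurring in the rules.
2. The nodes whose bags contain a given element form a connected subtree.

Its *width* is the largest bag size minus one. The *treewidth* is the least possible width. We assume that every node has at most two children, which is achieved by duplicating bags.

Reading each literal as an atom and adding $\leftarrow L,\neg L$ for each complementary pair preserves both answer sets and treewidth. We do this tacitly from now on.

Following Sakama and Inoue, $abd(a)$ denotes the rules $a\leftarrow not\,\overline a$ and $\overline a\leftarrow not\,a$, where $\overline a$ is new. For a set $Z$, $abd(Z)$ is the union of $abd(z)$ over $z\in Z$.

We use the splitting theorem (Lifschitz and Turner 1994) in the following form. Suppose that the atoms of $\Pi$ lie in $V$, and that no atom of $V$ occurs in a head of $\Pi'$. Then the answer sets of $\Pi\cup\Pi'$ are the sets $S\cup S'$, where $S$ is an answer set of $\Pi$, and $S'$ is an answer set of $\Pi'$ after its body literals over $V$ have been evaluated in $S$.

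### 2.2 Abductive programs

An *abductive program* is a pair $\langle P,\mathcal A\rangle$ of programs. The rules in $\mathcal A$ are the *abducibles*. An *instance* consists of an abductive program and a literal $G$, the observation. Its treewidth is that of $P\cup\mathcal A$, and $n$ denotes its size.

For $X\subseteq\mathcal A$, put $P[X]=(P\setminus X)\cup(X\setminus P)$. Thus $X$ adds the rules $X\setminus P$ and removes the rules $X\cap P$. Suppose that $P[X]$ is consistent. Then:

- $X$ is a *credulous* (resp. *skeptical*) *explanation* if some (resp. every) answer set of $P[X]$ contains $G$.
- $X$ is a *credulous* (resp. *skeptical*) *anti-explanation* if some (resp. every) answer set of $P[X]$ omits $G$.

In each case $X$ is *minimal* if no proper subset has the same property.

A *task* selects one of these four notions and specifies whether minimality is required. The sets $X$ that it asks for are the *solutions*. The *height* $h$ of a task counts how many of the qualifiers "skeptical" and "minimal" it has. The update programs of Sakama and Inoue solve tasks of height 0 directly, so we assume $h\in\{1,2\}$.

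Each $R\in\mathcal A$ has a new *update atom* $u_R$. It plays the role of $+R$ if $R\notin P$ and of $-R$ otherwise. Let $\mathcal{UA}$ be the set of update atoms.

**Definition 2.1 (exact update programs).** A program $\Pi$ is an *exact update program* for an instance of a task if the map $S\mapsto\{R\in\mathcal A\mid u_R\in S\}$ sends the answer sets of $\Pi$ onto the set of solutions. It is *one-to-one* if this map is injective.

The *source class* is the class, ELP or EDP, to which $P\cup\mathcal A$ belongs. The *target class* is the class to which $\Pi$ must belong.

Logarithms have base 2. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. For a real number $c$, define

$$\beta_c(k)=\begin{cases}k\log k+ck&\text{for source ELP,}\\ 2^{k+c}&\text{for source EDP,}\end{cases}\qquad
\omega_c(k)=\begin{cases}\exp_{h-1}(\beta_c(k))&\text{for target EDP,}\\ \exp_h(\beta_c(k))&\text{for target ELP.}\end{cases}$$

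Table 1 says that the worst-case treewidth lies between $\omega_{-c}(k)$ and $\omega_c(k)$ for an absolute constant $c$.

## 3 Extended abduction through exact update programs

In this section we treat the test and the filter as two uses of one operation, which selects the minimal answer sets under a partial order. Section 3.1 prepares translations between programs and theories, and Section 3.2 implements the selection.

### 3.1 Encodings

The first lemma is the usual dynamic programming for quantifier elimination (Chen 2004; Capelli and Mengel 2018), written as a theory.

**Lemma 3.1 (eliminating a quantifier).** Let $H(V,Z)$ be a theory with a tree decomposition that has at most $z$ variables of $Z$ in each bag. Let $N$ be the size of $H$ plus the number of nodes. There are a theory $D(V,Q)$ of size $O(4^zN)$ and a variable $q\in Q$ such that:

1. Every $I\subseteq V$ extends to exactly one model of $D$, and $q$ is true in it iff $\exists Z\,H(I,Z)$.
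2. A decomposition of $D$ is obtained by replacing the $Z$-variables of each bag with at most $3\cdot2^z+1$ variables of $Q$.

*Proof.* Assign each formula to a node whose bag covers it. Let $H_t$ be the conjunction of the formulas assigned to $t$. For each node $t$ and each assignment $\alpha$ to $Z\cap B_t$, include

$$q_{t,\alpha}\leftrightarrow H_t[\alpha]\wedge\bigwedge_{t'\text{ child of }t}\ \bigvee_{\alpha'}q_{t',\alpha'}.$$

Here $\alpha'$ ranges over the assignments to $Z\cap B_{t'}$ that agree with $\alpha$ on common variables. Also include $q\leftrightarrow\bigvee_\alpha q_{\mathrm{root},\alpha}$.

These definitions are acyclic, so the extension is unique. By induction and connectedness, $q_{t,\alpha}$ holds iff $\alpha$ extends to an assignment to $Z$ that satisfies the formulas in the subtree of $t$. The new bag at $t$ consists of $V\cap B_t$, $q$, and the new variables of $t$ and its children. □

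Let $V$ be partitioned into $V_0,V_1,V_2$, with $V_2$ linearly ordered. For $I,J\subseteq V$, write $I\prec J$ if $I\cap V_0=J\cap V_0$ and one of the following holds:

- $I\cap V_1\subsetneq J\cap V_1$;
- $I\cap V_1=J\cap V_1$, and $I\cap V_2$ is lexicographically smaller than $J\cap V_2$.

Thus $V_0$ is fixed, $V_1$ is minimized, and $V_2$ breaks ties.

Given a tree decomposition, we assign each variable to the topmost node that contains it. We always order $V_2$ by a preorder traversal of these nodes, with an arbitrary order inside each node.

**Lemma 3.2 (comparing two assignments).** Suppose that each bag contains at most $a$ variables of $V$, together with their copies in $V'$. Then $V'\prec V$ is expressed by a theory $C$ with existentially quantified auxiliary variables. The theory has size $a^{O(1)}$ per node and needs at most nine further variables per bag.

*Proof.* Include $v'\leftrightarrow v$ for $v\in V_0$, and $v'\rightarrow v$ for $v\in V_1$.

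Give each node three bits that describe the variables assigned to its subtree. One bit records whether the two assignments differ on $V_1$. The other two record the outcome $<$, $=$ or $>$ of the lexicographic comparison on $V_2$. These bits are defined by formulas of size $a^{O(1)}$ from the variables of the bag and the bits of the children.

At the root, require a difference on $V_1$ or the outcome $<$. □

**Definition 3.1 (encodings).** An *encoding* of a program $\Pi$ with atom set $V$ is a theory $F(V,Y)$, together with a tree decomposition of $\Pi\cup F$, such that $S\subseteq V$ is an answer set iff $\exists Y\,F(S,Y)$. It is a *$b$-encoding* if its bags have at most $b$ elements. Its size is the size of $\Pi\cup F$ plus the number of nodes.

Part 2 of the next lemma uses the local orderings of Hecher (2022). We exchange their positions one at a time to obtain the leading constant 1.

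**Lemma 3.3 (from programs to theories).** Let $\Pi$ have a decomposition of width at most $w$, where $w\ge2$. Let $N$ be the size of $\Pi$ plus the number of nodes.

1. $\Pi$ has an $O(2^w)$-encoding of size $2^{O(w)}N$.
2. If $\Pi$ is non-disjunctive, it has a $(w\log w+O(w))$-encoding of size $w^{O(1)}N$.

In both cases each bag contains at most $w+1$ atoms of $\Pi$.

*Proof.* 1. Read each rule as an implication, with the head and the positive body primed and the negative body unprimed. Add the theory of Lemma 3.2 with $V_1=V$. The result says that $V'$ is a model of the reduct and a proper subset of $V$.

Eliminate all variables outside $V$ by Lemma 3.1, with $z\le w+10$. Then add $\neg q$ and the rules of $\Pi$, read as implications.

2\. Insert $O(w)$ nodes on each edge, so that adjacent bags differ in at most one atom. Assign each rule to a node that covers it. For each $v\in B_t$, introduce a bit $d_t(v)$ and a number $p_t(v)$ of $\lceil\log(w+1)\rceil$ bits. The theory states the following.

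- (a) The rules of $\Pi$ hold as implications.
- (b) The numbers $p_t(v)$ for $v\in B_t$ are distinct and less than $|B_t|$.
- (c) Let $t,t'$ be adjacent and $v\in B_t\cap B_{t'}$. If $B_t=B_{t'}$, then $p_{t'}(v)=p_t(v)$. If $B_t\setminus B_{t'}=\{x\}$, then $p_{t'}(v)$ equals $p_t(v)-1$ when $p_t(x)<p_t(v)$, and equals $p_t(v)$ otherwise.
- (d) $d_t(v)$ holds iff either $d_{t'}(v)$ holds at a child containing $v$, or some rule assigned to $t$ has head $v$, a true body, and $p_t(y)<p_t(v)$ for every positive body atom $y$.
- (e) $v\rightarrow d_t(v)$ holds at the topmost node $t$ containing $v$.

Conditions (b) and (c) say that the bags carry linear orders that agree along edges. Such orders are exactly the restrictions of a linear order on $V$. Indeed, going down the tree, each new atom can be inserted between its neighbors in its bag.

So the theory says that $S$ is a model of $\Pi$ and that, for some linear order, every atom of $S$ heads a rule with a true body whose positive atoms come earlier. This characterizes the answer sets of a non-disjunctive program (Fages 1994).

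The new bag at $t$ contains $B_t$, the numbers of $t$, and the $d$-bits of $t$ and its children. Replace each edge $tt'$ by a path along which $p_t(v)$ is exchanged for $p_{t'}(v)$, one atom at a time. Throughout this path, keep the larger of the two original bags, the child's $d$-bits, and the number $p_t(x)$ of (c), if there is one.

Every formula is covered. Each bag has at most $w+2$ numbers and $O(w)$ other variables. Comparisons of numbers have formulas of size $w^{O(1)}$, which gives the size bound. □

For the converse direction we use guessing and the saturation technique of Eiter and Gottlob (1995).

**Lemma 3.4 (from theories to programs).** For a theory $H(V,Z)$ there are a non-disjunctive program $\mathrm{Guess}(H)$ and a program $\mathrm{Sat}(H)$. Both have linear size, and neither has an atom of $V$ in a head. For every program $\Pi$ over $V$:

1. The answer sets of $\Pi\cup\mathrm{Guess}(H)$ correspond bijectively, by restriction, to the pairs $(S,J)$ such that $S$ is an answer set of $\Pi$ and $H(S,J)$ holds.
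2. The answer sets of $\Pi\cup\mathrm{Sat}(H)$ correspond bijectively, by restriction, to the answer sets $S$ of $\Pi$ such that $\neg\exists Z\,H(S,Z)$.

The treewidth of each union exceeds that of $\Pi\cup H$ by at most a constant.

*Proof.* Convert $H$ to clauses by naming each subformula with an equivalence, and add the names to $Z$. Their values are determined by the other variables. Attach the binary parse tree of each formula below a bag that covers it. Each new node holds that bag and at most three names.

The program $\mathrm{Guess}(H)$ consists of $abd(Z)$ and, for each clause, a constraint that excludes its falsification. Part 1 follows by splitting.

The program $\mathrm{Sat}(H)$ uses a new atom $sat$. It contains $\leftarrow not\,sat$, and $z\leftarrow sat$ for each $z\in Z$. For each clause it has one more rule. The head consists of $sat$ and the $Z$-variables that occur positively in the clause. The body consists of all variables that occur negatively, and of $not\,v$ for each $v\in V$ that occurs positively.

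After evaluation in $S$, the rules other than $\leftarrow not\,sat$ form a positive program. Its models are $Z\cup\{sat\}$ and the sets $J\subseteq Z$ with $H(S,J)$. The constraint admits only the first model, which is minimal iff no such $J$ exists. This proves part 2.

For the width, put $sat$ in every bag and give each pair $z,\overline z$ a new leaf. □

### 3.2 Computing (anti-)explanations

**Lemma 3.5 (selecting minimal answer sets).** Let $\Pi$ have a $b$-encoding of size $N$, with at most $a$ atoms of $\Pi$ per bag. Let $V_0,V_1,V_2$ partition its atom set $V$. Then there are

1. an EDP of treewidth at most $a+b+O(1)$ and size $b^{O(1)}N$, and
2. an ELP with an $O(2^b)$-encoding of size $2^{O(b)}N$,

whose answer sets correspond bijectively, by restriction to $V$, to the $\prec$-minimal answer sets of $\Pi$.

*Proof.* Let $F(V,Y)$ be the encoding. Put $H=F(V',Y')\cup C$, with $C$ from Lemma 3.2, and let $Z$ consist of the variables of $H$ outside $V$. Then $\exists Z\,H(S,Z)$ holds iff $\Pi$ has an answer set $S'\prec S$. On the same tree, $\Pi\cup H$ has a decomposition with at most $a$ elements of $V$ and $b+9$ elements of $Z$ per bag.

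For part 1, take $\Pi\cup\mathrm{Sat}(H)$.

For part 2, use Lemma 3.1 to eliminate $Y$ from $F$, obtaining $(D_1,q_1)$, and to eliminate $Z$ from $H$, obtaining $(D_2,q_2)$. The models of

$$K=D_1\cup D_2\cup\{q_1,\neg q_2\}$$

correspond bijectively to the $\prec$-minimal answer sets. Both theories use the same tree, so $K$ has bags of size $O(2^b)$.

Take $\mathrm{Guess}(K)$, with all variables guessed. The clauses of $K$ and the formulas $\overline z\leftrightarrow\neg z$ form an encoding of this program. □

**Theorem 3.6 (computing (anti-)explanations exactly).** There is a constant $c$ with the following property. Fix a task of height $h\in\{1,2\}$, a source class and a target class, and let $k\ge2$. Every instance of size $n$ and treewidth at most $k$ has a one-to-one exact update program in the target class, with

$$\text{treewidth at most }\omega_c(k)\qquad\text{and}\qquad\text{size at most }\omega_c(k)^{O(1)}\,n.$$

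Given a decomposition of width at most $k$ with $O(n)$ nodes, the program is constructed in time $(\omega_c(k)\,n)^{O(1)}$.

*Proof.* We start from a variant $UP$ of the update program of Sakama and Inoue. It consists of $P\setminus\mathcal A$, $abd(\mathcal{UA})$, and the rules

$$\begin{array}{ll}
\Sigma\leftarrow\Gamma,\ u_R&\text{for }R=(\Sigma\leftarrow\Gamma)\in\mathcal A\setminus P,\\
\Sigma\leftarrow\Gamma,\ not\,u_R&\text{for }R=(\Sigma\leftarrow\Gamma)\in\mathcal A\cap P.
\end{array}$$

With a new atom $g$, it also contains $g\leftarrow G$ for explanations, or $g\leftarrow not\,G$ for anti-explanations.

By splitting, the answer sets of $UP$ correspond to the pairs $(X,S)$ with $S$ an answer set of $P[X]$. The treewidth is $k+O(1)$, because $u_R$ and $\overline{u_R}$ are needed only in a new copy of a bag covering $R$. By Lemma 3.3, $UP$ has a $b$-encoding of size $b^{O(1)}n$, where $b=\beta_{c_0}(k)$ for a constant $c_0$. Each bag contains $k+O(1)$ atoms of $UP$.

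*Minimal credulous solutions.* Add $\leftarrow not\,g$ to the program and $g$ to its encoding. Apply Lemma 3.5 with $V_0=\emptyset$ and $V_1=\mathcal{UA}$. Exactly one answer set remains for each minimal solution, and none for any other set.

*Skeptical solutions.* Apply Lemma 3.5 to $UP$ with $V_0=\mathcal{UA}$ and $V_1=\{g\}$. For each $X$ with $P[X]$ consistent, exactly one answer set remains. It contains $g$ iff all answer sets belonging to $X$ contain $g$. Now add $\leftarrow not\,g$.

In these two cases, the EDP has treewidth at most $b+k+O(1)$ and size $b^{O(1)}n$. The ELP has an $O(2^b)$-encoding of size $2^{O(b)}n$.

*Minimal skeptical solutions.* Take the ELP just obtained for skeptical solutions. Apply Lemma 3.5 again, with $V_0=\emptyset$ and $V_1=\mathcal{UA}$. The resulting EDP has treewidth $O(2^b)$ and size $2^{O(b)}n$. The resulting ELP has a $2^{O(2^b)}$-encoding of size $2^{O(2^b)}n$.

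Since $\beta_{c+1}(k)\ge\beta_c(k)+k$ for $c\ge0$, a sufficiently large constant $c$ gives all the stated bounds. Each construction takes time polynomial in its size bound. □

With a disjunctive target, the size is therefore polynomial in $n$ in each of the following cases:

- source ELP and $h=1$, for every $k\le n$;
- source EDP and $h=1$, when $k=O(\log n)$;
- source ELP and $h=2$, when $k\log k=O(\log n)$;
- source EDP and $h=2$, when $k\le\log\log n+O(1)$.

## 4 Lower bounds for exact update programs

In this section we show that an instance of small treewidth can have the models of a very wide formula as its solutions. Section 4.1 expresses the falsity of such a formula by the consistency of a narrow program. Section 4.2 passes from consistency to abduction, and Section 4.3 derives the lower bounds.

### 4.1 Testers

Let $F$ be a CNF with nonempty clauses over ordered variables $V=\{v_1,\ldots,v_m\}$. The *span* of a clause is the interval from its first variable to its last. The *load* of $F$ is the largest number of spans that contain one position. It is at most the number of clauses.

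A false clause can be identified by a short pointer. This idea underlies the compression of quantified formulas by Lampis and Mitsou (2017) and Fichte et al. (2020). We need a version with a single pointer and only constantly many other bits at each position.

**Lemma 4.1 (pointing to a false clause).** Let $F$ have load at most $2^\ell$, where $\ell\ge1$ is an integer. Take pairwise disjoint sets $Y_0,\ldots,Y_m$ of two new variables each. Put $Y=\bigcup_jY_j$ and $W_j=Y_{j-1}\cup\{v_j\}\cup Y_j$. In time polynomial in $2^\ell$ and the size of $F$, one can construct:

1. A set $\Phi$ of *forbidden triples* $(j,\gamma,\tau)$, where $\gamma\in\{0,1\}^\ell$ and $\tau$ is an assignment to $W_j$. An assignment $I$ falsifies $F$ iff there are $\gamma$ and an extension of $I$ to $Y$ under which $\tau$ fails for every $(j,\gamma,\tau)\in\Phi$ with this $\gamma$.
2. A CNF $H_1$ of treewidth at most $\ell+4$ such that $\neg F\equiv\exists Z_1H_1$.
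3. A CNF $H_2$ of load at most $4\ell+21$ such that $\neg F\equiv\exists Z_2H_2$.

*Proof.* 1. Color the clauses greedily, in the order of the left ends of their spans, so that clauses of one color have disjoint spans. The colors $\gamma\in\{0,1\}^\ell$ suffice.

For a fixed $\gamma$, scan $v_1,\ldots,v_m$ with two bits of memory. The first records whether the current clause of color $\gamma$ has a true literal so far. The second records whether a completed clause of that color was false. Let $Y_j$ hold the memory after step $j$.

Forbid the triples that violate a transition. For $j=1$, also forbid those with a wrong initial state. For $j=m$, also forbid those in which no false clause has been found.

2\. Represent $\gamma$ by $\ell$ variables and exclude each forbidden triple by a clause. The bags consisting of $W_j$ and these $\ell$ variables form a path decomposition.

3\. List all triples $(j,\gamma,\tau)$, forbidden or not, in order of $j$. Give each triple a block that contains its own copies of $W_j$ and of the $\ell$ pointer variables. If the triple is forbidden, write its clause over this block.

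The copies of any one variable lie in consecutive blocks. Equate successive copies by two clauses, and identify the first copy of $v_j$ with $v_j$.

Order the variables block by block. A position then lies in the span of at most one clause of its own block and at most $4(\ell+5)$ equating clauses. □

**Definition 4.1 (testers).** A *tester* for a predicate $\theta(V)$ is a program $T$ with no atom of $V$ in a head, such that for every $I\subseteq V$, $T\cup I$ is consistent iff $\theta(I)$.

**Lemma 4.2 (disjunctive testers).** Let $F$ be a CNF of load at most $2^\ell$.

1. For any set $Z$ of its variables, $\exists Z\,F$ has a tester of treewidth at most $\ell+O(1)$.
2. $\neg F$ has a tester of treewidth at most $\log\ell+O(1)$.

Both are constructed in time polynomial in $2^\ell$ and the size of $F$.

*Proof.* We have $F\equiv\neg\exists Z_1H_1$. So $abd(Z)\cup\mathrm{Sat}(H_1)$, with $Z_1$ saturated, proves part 1. Applying part 1 to $\exists Z_2H_2$ proves part 2. □

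Without disjunction, we store the pointer in the order in which atoms are derived. Hecher (2023) uses derivation orders to simulate assignments, losing a constant factor in width. The next construction stores $(r!)^2$ values in width $2r+O(1)$, which matches the leading term of Lemma 3.3.

**Lemma 4.3 (non-disjunctive testers).** Let $F$ be a CNF of load at most $2^\ell$, and let $(r!)^2\ge2^\ell$. Then $\neg F$ has a non-disjunctive tester of treewidth at most $2r+O(1)$. It is constructed in time polynomial in $r$, $2^\ell$ and the size of $F$.

*Proof.* We use $r$ *forward tracks* and $r$ *backward tracks*. A track is a sequence of new atoms, written from left to right. The *entry* of a forward track is its leftmost atom, and its *exit* is its rightmost atom. For a backward track the roles are reversed.

There are $(r!)^2$ linear orders of the tracks that begin with a forward track and alternate between the two kinds. Assign a different such order $<_\gamma$ to each color $\gamma$ of Lemma 4.1.

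*Construction.* Initially each track has one atom. Process the forbidden triples $\pi=(j,\gamma,\tau)$ in order of $j$. For each one, introduce an atom $ok_\pi$ and the constraint

$$\leftarrow\tau,\ not\,ok_\pi,$$

where $\tau$ is written as a rule body. Then perform one *step* for every pair $(a,b)$ of tracks with $b<_\gamma a$, as follows.

Let $x$ and $y$ be the current rightmost atoms of $b$ and $a$, respectively. Append a new atom $x'$ to $b$. Put $(x_{in},x_{out})=(x,x')$ if $b$ is forward, and $(x_{in},x_{out})=(x',x)$ otherwise. With a new atom $e$, add

$$abd(e),\qquad ok_\pi\leftarrow e,\qquad x_{out}\leftarrow x_{in},\,not\,e,\qquad x_{out}\leftarrow x_{in},\,y.$$

Thus choosing $e$ makes track $b$ wait for track $a$.

When all steps are done, add for each color $\gamma$ the rules $abd(\lambda_\gamma)$, $abd(\rho_\gamma)$, and

$$\begin{array}{ll}
entry(b)\leftarrow\lambda_\gamma,\ \{exit(a)\mid a\text{ backward},\ a<_\gamma b\}&\text{for each forward }b,\\
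entry(b)\leftarrow\rho_\gamma,\ \{exit(a)\mid a\text{ forward},\ a<_\gamma b\}&\text{for each backward }b.
\end{array}$$

Allow at most one $\lambda_\gamma$ to be true. To do so, number the colors and add $t_\gamma\leftarrow\lambda_\gamma$. For each color but the first, also add $t_\gamma\leftarrow t_{\gamma-1}$ and $\leftarrow\lambda_\gamma,t_{\gamma-1}$. Treat the atoms $\rho_\gamma$ likewise.

Finally, add $abd(Y)$, and $\leftarrow not\,x$ for every track atom $x$. This completes the program $T$.

*Width.* We use a path of bags in three segments.

- The first segment keeps the $2r$ leftmost atoms and visits the colors in turn, covering the rules for the $\lambda_\gamma$.
- The second has one bag per step. It holds the $2r$ current rightmost atoms, $x'$, $e$, $\overline e$, $ok_\pi$ and $W_j$.
- The third keeps the $2r$ final rightmost atoms and covers the rules for the $\rho_\gamma$.

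The rules $abd(Y)$ are covered by extra leaves. Every bag has at most $2r+O(1)$ atoms.

*If $I$ falsifies $F$, then $T\cup I$ is consistent.* Take $\gamma$ and the values of $Y$ from Lemma 4.1. Among the color atoms, make only $\lambda_\gamma$ and $\rho_\gamma$ true.

Each forbidden triple with a color $\delta\ne\gamma$ has a step $(a,b)$ with $a<_\gamma b$, since the two orders differ. For each such triple, make $e$ true in one such step. Make all other atoms $e$ false.

Once these guesses are fixed, a definite program with constraints remains. In it, each track waits only for tracks that are earlier in $<_\gamma$. By induction along $<_\gamma$, all track atoms are derived. The constraint of a triple holds because $\tau$ fails if its color is $\gamma$, and because $ok_\pi$ is derived otherwise. Hence there is an answer set.

*If $T\cup I$ has an answer set $S$, then $I$ falsifies $F$.* All entries belong to $S$. So $S$ contains exactly one $\lambda_\gamma$ and exactly one $\rho_\delta$.

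Let the *stage* of an atom be the round in which it is first derived from the reduct. Stages increase along each track from entry to exit. Write $a\ll b$ if the exit of $a$ has a smaller stage than the entry of $b$. This is a strict partial order. The entry rules give:

- $a\ll b$ if $a$ is backward, $b$ is forward and $a<_\gamma b$;
- $a\ll b$ if $a$ is forward, $b$ is backward and $a<_\delta b$.

We claim that $\gamma=\delta$. Otherwise, consider the first position at which the two orders differ. Let $<_\gamma$ have the track $a$ there, and let $<_\delta$ have $a'$.

If $a$ and $a'$ are forward, let $b$ be the successor of $a$ in $<_\gamma$. Then $b$ is backward, $b<_\gamma a'$ and $a'<_\delta b$. Hence $b\ll a'\ll b$.

If they are backward, let $b$ be the successor of $a'$ in $<_\delta$. It exists because $a'<_\delta a$. Then $b$ is forward, $b<_\delta a$ and $a<_\gamma b$. Hence $b\ll a\ll b$.

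Both cases are impossible, which proves the claim.

Consequently $\ll$ contains all consecutive pairs of $<_\gamma$, and by transitivity it contains $<_\gamma$. Consider a step $(a,b)$ of a forbidden triple $\pi=(j,\gamma,\tau)$ with this color. We have $b\ll a$. If its atom $e$ were in $S$, then $x_{out}$ on track $b$ would have a larger stage than $y$ on track $a$, a contradiction.

Thus $ok_\pi\notin S$, and the constraint of $\pi$ forces $\tau$ to fail. By Lemma 4.1, $I$ falsifies $F$. □

**Example 4.1.** Let $r=2$, with forward tracks $f_1,f_2$ and backward tracks $b_1,b_2$. Suppose that the left end chooses the order $f_1b_1f_2b_2$ and the right end chooses $f_2b_1f_1b_2$. Then $f_2$ waits for $b_1$ on the left, while $b_1$ waits for $f_2$ on the right, so neither is derived. The two ends are forced to agree although no bag stores the order in its truth values.

### 4.2 From testers to abductive programs

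We say that an instance *defines* a predicate $\varphi(V)$ if the following hold. Its abducibles are facts outside $P$, they include $V$ and a further atom $s$, and

$$\{X\cap V\mid X\text{ is a solution and }s\in X\}=\{I\subseteq V\mid\varphi(I)\}.$$

The next lemma uses gadgets of the kind found in hardness proofs for abduction (Eiter et al. 1997).

**Lemma 4.4 (each qualifier supplies a quantifier).** Let $T$ be a tester for $\theta(V,Z)$ of treewidth $w$.

1. If $Z=\emptyset$, every task of height 1 has an instance that defines $\neg\theta$.
2. Every task of height 2 has an instance that defines $\forall Z\,\theta$.

The instances have treewidth at most $w+O(1)$, are constructed in polynomial time, and are non-disjunctive if $T$ is.

*Proof.* We first treat explanations. Let $G$ and $G'$ be new atoms, and put

$$P_{cr}=T\cup\{G\leftarrow\},$$
$$P_{sk}=\{G\leftarrow not\,G',\ \ G'\leftarrow not\,G\}\cup\{\Sigma\leftarrow\Gamma,G'\mid(\Sigma\leftarrow\Gamma)\in T\}.$$

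Take $V\cup Z$ as the abducibles. The credulous explanations of $G$ in $P_{cr}$ are the models of $\theta$.

The program $P_{sk}\cup X$ always has the answer set $X\cup\{G\}$. It has an answer set without $G$ iff $T\cup X$ is consistent. So the skeptical explanations in $P_{sk}$ are the models of $\neg\theta$. Adding an unused abducible $s$ settles the skeptical task without minimality.

Now let $P_0$ be either program, and let $\psi(V,Z)$ describe its explanations of the corresponding kind. Form $P_1$ by adding $not\,s$ to every body of $P_0$, and then adding

$$G\leftarrow s,\qquad \leftarrow s,\,not\,z\quad(z\in Z),\qquad \leftarrow v,\hat v,\quad\leftarrow not\,v,\,not\,\hat v\quad(v\in V).$$

The abducibles are $V\cup Z\cup\{s\}$ and the new atoms $\hat v$. For $I\subseteq V$, put $I^*=I\cup\{\hat v\mid v\in V\setminus I\}$. The explanations in $P_1$ are exactly

- the sets $I^*\cup J$ with $J\subseteq Z$ and $\psi(I,J)$, and
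- the sets $I^*\cup Z\cup\{s\}$, for all $I\subseteq V$.

Distinct sets $I^*$ are incomparable. Hence $I^*\cup Z\cup\{s\}$ is minimal iff $\neg\exists Z\,\psi(I,Z)$. For $P_{cr}$ with $Z=\emptyset$, this condition is $\neg\theta$. For $P_{sk}$ it is $\forall Z\,\theta$.

For anti-explanations, add $G''\leftarrow not\,G$ with a new atom $G''$, and take $G''$ as the observation.

For the width, put $G,G',G''$ and $s$ in every bag, and give each pair $v,\hat v$ a new leaf. □

**Theorem 4.5 (defining wide formulas).** There is a constant $c_1$ such that the following holds for all sufficiently large $k$. For each task of height $h\in\{1,2\}$ and each source class, every CNF $F$ of load at most $\exp_h(\beta_{-c_1}(k))$ is defined by an instance of treewidth at most $k$. The instance and its decomposition are constructed in time polynomial in the size of $F$.

*Proof.* We apply Lemmas 4.1–4.3 with the least admissible $\ell$ and $r$, so that the constructions take polynomial time. Let $d$ bound the increase of width in Lemma 4.4.

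For $r=k/2-O(1)$, Stirling's formula gives $\log (r!)^2\ge k\log k-O(k)$. So Lemma 4.3, for source ELP, and Lemma 4.2(2), for source EDP, yield a constant $c'$ with the following property. Put $\beta=\beta_{-c'}(k)$. Then the negation of every CNF of load at most $2^\beta$ has a tester in the source class of treewidth at most $k-d$.

For $h=1$, apply Lemma 4.4(1) to a tester for $\neg F$.

For $h=2$, suppose that $F$ has load at most $\exp_2(\beta-3)$. Lemma 4.1 gives $F\equiv\forall Z_2\,\neg H_2$, where the load of $H_2$ is at most

$$4(2^{\beta-3}+1)+21\le2^\beta.$$

Apply Lemma 4.4(2) to a tester for $\neg H_2$. The constant $c_1=c'+1$ serves in both cases. □

### 4.3 Optimality

It remains to choose a formula that has no narrow encoding. The following is a standard rectangle argument (cf. Mengel and Wallon 2020; Amarilli et al. 2020).

**Lemma 4.6 (independent sets of a grid).** Let $V$ be the vertex set of the $m\times m$ grid, where $m\ge2$. Suppose that the models of a theory $F$ restrict on $V$ to exactly the independent sets of the grid. If $F$ has a decomposition with bags of size at most $b$, then $b\ge m/8$.

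*Proof.* Suppose that $b<m/8$. By the balanced separation property of treewidth (Cygan et al. 2015, Lemma 7.20), the variables can be partitioned into $B,U_1,U_2$ so that $|B|\le b$, no formula meets both $U_1$ and $U_2$, and each $U_i$ contains at most $2m^2/3$ grid vertices.

Call the grid vertices in $U_1$ red and the others blue. Each color has at least $m^2/3-b\ge m^2/4$ vertices.

If there are both an entirely red row and an entirely blue row, then every column contains both colors. Otherwise one color fills no row. That color meets at least $m/4$ rows, and each of them contains both colors.

In either case at least $m/4$ parallel lines contain both colors. Among them choose $p\ge m/8$ lines whose indices have the same parity, and choose a red–blue edge in each. These edges form an induced matching.

Each of the $2^p$ choices of one endpoint per edge is an independent set, so it extends to a model of $F$. Since $p>|B|$, two of these models agree on $B$. Name them $M$ and $M'$ so that, on some edge, $M$ contains the red endpoint and $M'$ contains the blue one.

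The assignment that follows $M$ on $U_1$ and $M'$ elsewhere satisfies $F$. It contains both endpoints of that edge, a contradiction. □

**Theorem 4.7 (optimality of the treewidth).** There is a constant $c$ such that the following holds for all sufficiently large $k$. For each task of height $h\in\{1,2\}$ and each source class, there is an instance of treewidth at most $k$ for which, in either target class, every exact update program has treewidth at least $\omega_{-c}(k)$.

*Proof.* Put $\beta=\beta_{-c_1}(k)$ and $m=\lfloor\exp_h(\beta)\rfloor-3$. Let $F$ have the clause $\neg v\vee\neg v'$ for each edge $vv'$ of the $m\times m$ grid. In row-by-row order its load is at most $m+3$. Take the instance that defines $F$ by Theorem 4.5.

Let $\Pi$ be an exact update program for it, of treewidth $w$. Add the formula $u_s$ to any $b$-encoding of $\Pi$. On the atoms $u_v$ of the grid vertices, the models then restrict to exactly the independent sets. By Lemma 4.6,

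$$b\ge m/8.\tag{1}$$

Lemma 3.3(1) now gives $O(2^w)\ge m/8$, so $w\ge\exp_{h-1}(\beta)-O(1)$.

If $\Pi$ is non-disjunctive, Lemma 3.3(2) gives $w\log w+O(w)\ge m/8$, so $w=\Omega(m/\log m)$.

The difference $\beta-\beta_{-c_1-1}(k)$ is $k$ for source ELP and $\beta/2$ for source EDP. In both cases it exceeds $\log\beta$ by an amount that tends to infinity. Hence $c=c_1+1$ suffices for large $k$. □

One might hope to save width by keeping the filter and removing only the test. The next result gives the cost of that choice.

**Corollary 4.8 (keeping the filter).** Consider programs whose U-minimal answer sets represent exactly the minimal skeptical (anti-)explanations. For each source and target class, their least worst-case treewidth obeys the upper and lower bounds for height 1.

*Proof.* An exact program for the skeptical task without minimality gives the upper bound.

For the lower bound, take the instance of Theorem 4.7 with $h=2$. Suppose that a program of the stated kind has a $b$-encoding. Lemma 3.5(2), with $V_0=\emptyset$ and $V_1=\mathcal{UA}$, turns it into an exact program with an $O(2^b)$-encoding. By (1), $b\ge2^\beta-O(1)$. Now apply Lemma 3.3 as in the case $h=1$ of Theorem 4.7. □

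## 5 View updates and theory updates

Sakama and Inoue (2003, Theorems 4.1, 4.4, 5.2 and 5.5) characterize the solutions of five update problems as follows. Here $\mathcal V$ is the set of variable rules, and $\bot$ is an atom that occurs in no rule.

| update problem | abductive program | solutions | $h$ |
|---|---|---|---|
| view insertion of $G$ | $\langle P,\mathcal V\rangle$ | minimal skeptical explanations of $G$ | 2 |
| view deletion of $G$ | $\langle P,\mathcal V\rangle$ | minimal credulous anti-explanations of $G$ | 1 |
| integrity maintenance | $\langle P,\mathcal V\rangle$ | minimal credulous anti-explanations of $\bot$ | 1 |
| theory update of $P$ by $Q$ | $\langle P\cup Q,P\setminus Q\rangle$ | minimal credulous anti-explanations of $\bot$ | 1 |
| inconsistency removal | $\langle P,P\rangle$ | minimal credulous anti-explanations of $\bot$ | 1 |

The last three problems use instances of a special form, so their lower bounds need an argument.

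**Theorem 5.1 (exact programs for knowledge base updates).** Theorems 3.6 and 4.7 hold for each of the five update problems, with the height shown above.

*Proof.* The upper bounds are special cases of Theorem 3.6. The lower bounds for view insertion and view deletion are cases of Theorem 4.7.

For the other problems, take the hard instance $\langle P_1,\mathcal A\rangle$ for minimal credulous explanations. It contains $G\leftarrow not\,s$ and $G\leftarrow s$, so every answer set contains $G$. Its solutions are therefore the minimal sets $X$ for which $P_1\cup X$ is consistent. This is an integrity maintenance problem.

Next take a new atom $a^\circ$ for each $a\in\mathcal A$, and put

$$P^\circ=\{a^\circ\leftarrow\ \mid a\in\mathcal A\},\qquad Q=P_1\cup\{a\leftarrow not\,a^\circ\mid a\in\mathcal A\}.$$

The treewidth of $P^\circ\cup Q$ is still at most $k$. Deleting $a^\circ$ from it has the effect of adding $a$ to $P_1$. So the theory updates of $P^\circ$ by $Q$ give the same solutions, up to renaming.

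Finally, consider inconsistency removal for $P^\circ\cup Q$. A subset of $P^\circ$ is a solution of this problem iff it is a solution of the theory update, because minimality refers only to its own subsets. Hence adding $\leftarrow u_R$ for all $R\in Q$ turns an exact program for inconsistency removal into one for the theory update. These constraints do not increase the treewidth. □

## 6 Computational complexity

In this section we draw two conditional consequences of the constructions of Section 4.

Theorem 3.6 gives programs of size polynomial in $n$ and $\omega_c(k)$. For source ELP, height 1 and target EDP, this is polynomial in $n$. In every other case, the dependence on $\omega_c(k)$ is unlikely to be lowered by an exponential.

**Theorem 6.1 (size of exact update programs).** Fix a task of height $h\in\{1,2\}$, a source class and a target class, other than the combination of source ELP, $h=1$ and target EDP. Let $c$ be as in Theorem 3.6. Suppose that, for all $k\ge2$, every instance of size $n$ and treewidth at most $k$ has an exact update program of size $(n\log\omega_c(k))^{O(1)}$. Then the polynomial hierarchy collapses.

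*Proof.* For target ELP, take a coNP-complete language. For each input length it is described by $\varphi(V)=\neg\exists Z\,H$, with a CNF $H$ of polynomial size $M$. For target EDP, take a $\Pi_2^P$-complete language, described likewise by $\varphi(V)=\forall Z\exists Z'\,H$.

Lemma 4.4 gives a polynomial-size instance that defines $\varphi$, starting from the following testers. We take $\ell=\lceil\log M\rceil$ and the least admissible $r$.

| target | source | $h$ | $\theta$ | tester | resulting bound |
|---|---|---|---|---|---|
| ELP | ELP | 1 | $\exists Z\,H$ | $\mathrm{Guess}(H)$ | $k=M^{O(1)}$ |
| ELP | EDP | 1 | $\exists Z\,H$ | Lemma 4.2(1) | $k=\log M+O(1)$ |
| ELP | either | 2 | $\neg H$ | Lemma 4.2(2) or 4.3 | $\beta_c(k)=O(\log M)$ |
| EDP | EDP | 1 | $\exists Z\neg\exists Z'H$ | $abd(Z)\cup\mathrm{Sat}(H)$ | $k=M^{O(1)}$ |
| EDP | ELP | 2 | $\exists Z'H$ | $\mathrm{Guess}(H)$ | $k=M^{O(1)}$ |
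| EDP | EDP | 2 | $\exists Z'H$ | Lemma 4.2(1) | $k=\log M+O(1)$ |

In each row $\log\omega_c(k)=M^{O(1)}$. By assumption there is an exact program of polynomial size, which we use as advice.

An input $I$ satisfies $\varphi$ iff this program has an answer set that contains $u_s$ and whose atoms $u_v$, $v\in V$, represent $I$. This condition is in NP for ELPs and in $\Sigma_2^P$ for EDPs (Eiter and Gottlob 1995).

Thus $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$ or $\Pi_2^P\subseteq\Sigma_2^P/\mathrm{poly}$. Either inclusion collapses the hierarchy (Yap 1983). □

The *relevance* problem asks whether a given abducible belongs to some solution. The Exponential Time Hypothesis (ETH) implies that satisfiability of a 3-CNF with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. 2001).

**Theorem 6.2 (complexity of relevance).** There is a constant $c$ with the following property. Fix a task of height $h\in\{1,2\}$ and a source class. Suppose that instances are given with a decomposition of width at most $k$, where $k\ge2$.

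1. Relevance is decidable in time $\exp_{h+1}(\beta_c(k))\,n^{O(1)}$.
2. Under ETH, it is not decidable in time $\exp_{h+1}(\beta_{-c}(k))\,n^{O(1)}$.

*Proof.* 1. The proof of Theorem 3.6 gives a non-disjunctive exact program with a $b$-encoding, where $b\le\exp_h(\beta_{c'}(k))$ for a constant $c'$. Add the update atom of the given abducible to this encoding. Lemma 3.1, with all variables eliminated, decides its satisfiability in time $2^{O(b)}n^{O(1)}$.

2\. Let $F$ be a 3-CNF with $m$ clauses, where $m$ is large. Choose the least $k$ with $\exp_h(\beta_{-c_1}(k))\ge m$. Theorem 4.5 gives, in polynomial time, an instance of treewidth at most $k$ in which $s$ is relevant iff $F$ is satisfiable.

For $c\ge c_1+2$, the difference $\beta_{-c_1}(k-1)-\beta_{-c}(k)$ tends to infinity. Since $\exp_h(\beta_{-c_1}(k-1))<m$, it follows that $\exp_h(\beta_{-c}(k))=o(m)$. An algorithm with the stated running time would therefore decide $F$ in time $2^{o(m)}$. □

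For example, under ETH, relevance for view insertion in EDPs has the parameter dependence $\exp_4(k\pm O(1))$. Only an additive constant at the top of the tower is left undetermined.

## 7 Related work

### 7.1 Abduction and single-program encodings

The framework, the update atoms and the characterizations in Section 5 are due to Sakama and Inoue (2003). Their transformation is of linear size and also applies to programs with variables, but it leaves the test and the filter outside the program. For finite ground programs, Theorem 3.6 removes both and makes the correspondence with solutions bijective.

Eiter and Polleres (2006) merge a guessing program and a head-cycle-free checking program into one disjunctive program. Gebser et al. (2011) obtain inclusion-minimal answer sets by meta-programming. Polynomial size for source ELP, height 1 and target EDP is thus already known. For this case, Theorem 4.7 shows that no such translation can keep the treewidth linear, and Theorem 3.6 attains the optimal leading term $k\log k$.

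The complexity results of Eiter et al. (1997) indicate that polynomial size cannot be expected in the other cases. Theorem 6.1 refines this in terms of treewidth. One can also change the target language, by using large non-ground rules (Bichler et al. 2016) or quantifiers over answer sets (Amendola et al. 2019). Our treewidth lower bounds apply to any exact ground program produced from such an encoding.

### 7.2 Treewidth

Bounded treewidth makes abduction, circumscription and disjunctive programs tractable (Gottlob et al. 2010; Jakl et al. 2009). Subset minimization on tree decompositions is treated by Bliem et al. (2016), and quantifier elimination by Chen (2004) and Capelli and Mengel (2018). Section 3 builds on these methods and on Hecher (2022). Its additional work is to keep the correspondence bijective and to control the constants at the top of each tower.

Fichte et al. (2020) prove tower lower bounds for quantified Boolean formulas. Hecher (2023) reduces formulas of treewidth $k$ to normal programs of treewidth $O(k/\log k)$, and Hecher and Kiesel (2024) use disjunction to compress structural parameters exponentially. These are the closest predecessors of Section 4.1.

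The lower bounds in these papers assume ETH, and they determine the top of the tower up to a constant factor. Theorem 4.7 concerns translations that preserve solutions and is unconditional. Moreover, Theorems 4.7 and 6.2 determine the top as $k\pm O(1)$ for EDPs and $k\log k\pm O(k)$ for ELPs.

Mengel and Wallon (2020) obtain unconditional width bounds for CNF encodings from communication complexity. Lemma 4.6 is an instance of their approach. Theorem 4.5 is what allows it to be applied to abductive programs of much smaller width.

## 8 Conclusion

For finite ground programs, skeptical and minimal (anti-)explanations can be computed directly as the answer sets of a single program, with one answer set per solution. The same holds for view updates, theory updates and consistency restoration. For fixed treewidth the programs have linear size. Their worst-case treewidth is optimal up to the terms shown in Table 1, without any complexity assumption.

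Two questions remain open. One is the linear term in $k\log k\pm O(k)$. The other is the precise size of exact update programs, since Theorem 6.1 excludes only an exponential improvement in the dependence on $k$.

## References

Amarilli, A., Capelli, F., Monet, M. and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64. arXiv:1811.02944.

Amendola, G., Ricca, F. and Truszczyński, M. 2019. Beyond NP: quantifying over answer sets. *Theory and Practice of Logic Programming* 19.

Bichler, M., Morak, M. and Woltran, S. 2016. The power of non-ground rules in answer set programming. *Theory and Practice of Logic Programming* 16.

Bliem, B., Charwat, G., Hecher, M. and Woltran, S. 2016. D-FLAT²: subset minimization in dynamic programming on tree decompositions made easy. *Fundamenta Informaticae* 147.

Capelli, F. and Mengel, S. 2018. Knowledge compilation, width and quantification. arXiv:1807.04263.

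Chen, H. 2004. Quantified constraint satisfaction and bounded treewidth. In *Proc. ECAI*.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M. and Saurabh, S. 2015. *Parameterized Algorithms*. Springer.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Eiter, T., Gottlob, G. and Leone, N. 1997. Abduction from logic programs: semantics and complexity. *Theoretical Computer Science* 189.

Eiter, T. and Polleres, A. 2006. Towards automated integration of guess and check programs in answer set programming: a meta-interpreter and applications. *Theory and Practice of Logic Programming* 6.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Fichte, J. K., Hecher, M. and Pfandler, A. 2020. Lower bounds for QBFs of bounded treewidth. In *Proc. LICS*. arXiv:1910.01047.

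Gebser, M., Kaminski, R. and Schaub, T. 2011. Complex optimization in answer set programming. *Theory and Practice of Logic Programming* 11.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

Gottlob, G., Pichler, R. and Wei, F. 2010. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artificial Intelligence* 174.

Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT – is normal ASP harder than SAT after all? *Artificial Intelligence* 304. arXiv:2210.03553.

Hecher, M. 2023. Characterizing structural hardness of logic programs: what makes cycles and reachability hard for treewidth? In *Proc. AAAI*. arXiv:2301.07472.

Hecher, M. and Kiesel, R. 2024. On the structural hardness of answer set programming: can structure efficiently confine the power of disjunctions? In *Proc. AAAI*. arXiv:2402.03539.

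Impagliazzo, R., Paturi, R. and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Inoue, K. and Sakama, C. 1995. Abductive framework for nonmonotonic theory change. In *Proc. IJCAI*.

Jakl, M., Pichler, R. and Woltran, S. 2009. Answer-set programming with bounded treewidth. In *Proc. IJCAI*.

Lampis, M. and Mitsou, V. 2017. Treewidth with a quantifier alternation revisited. In *Proc. IPEC*.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*.

Mengel, S. and Wallon, R. 2020. Graph width measures for CNF-encodings with auxiliary variables. *Journal of Artificial Intelligence Research* 67. arXiv:1905.05290.

Sakama, C. and Inoue, K. 2003. An abductive framework for computing knowledge base updates. *Theory and Practice of Logic Programming* 3. arXiv:cs/0405076.

Yap, C. K. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science* 26.
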